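# How Many Labels Does Causal Balancing Need? A Sharp Alignment Threshold for Generic Smooth Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal balancing removes spurious correlations by learning a latent covariate and matching examples of different classes on it. Because the decoder depends on the label, the latent coordinates of different classes must be aligned, and only a shared exponential family ties them together. We determine when this tie is strong enough. Consider $m\ge2$ labels, $n$ latent factors with $k$ unknown sufficient statistics each, and $E\ge n+1$ environments. Assume that the decoders are smooth closed embeddings, the additive noise is known and can be deconvolved, and the prior is smooth and generic. We prove that smooth models with $k'\ge k$ statistics per factor identify the balanced distribution if and only if

$$k'<\min\{k,E-1\}+\min\{k,(m-1)(E-1)\}.$$

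For $k'=k$ the condition is $m(E-1)>k$. It replaces the count $mE>nk$ of Wang et al. (2023), whose identifiability theorem we show to be false as stated. For $k'\ge2k$, no number of labels or environments suffices. The threshold follows from an exact formula for the number of statistics needed to misalign any given partition of the labels.

## 1 Introduction

A classifier that relies on color or background can fail when the association between these features and the label changes. One remedy is to train on a balanced distribution, in which the label is independent of the nuisance (Makar et al., 2022; Puli et al., 2022). This normally requires the nuisance to be observed.

Wang et al. (2023) propose to learn it. They model an input as $X=f_Y(Z)+\epsilon$, give $Z$ a factorial exponential family prior, and match examples across labels on the resulting propensity score. Their Theorem 3.3 asserts identifiability from $nk+1$ suitable label–environment pairs, so that labels and environments are interchangeable. However, their decoder is injective in $(Y,Z)$, so different labels have disjoint noise-free supports. The usual proof, which subtracts log-densities at a common point, cannot compare two labels. Even if the factors are recovered within each class, a latent value may mean "red" in one class and "green" in another. Wu and Fukumizu (2022) meet a similar ambiguity with treatment-dependent decoders and exclude it by additional conditions.

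In this paper, we find exactly when the shared exponential family resolves this ambiguity, for generic smooth priors. In one latent coordinate, each class supplies $E$ densities. One is used up in choosing that class's coordinate, which leaves $m(E-1)$ functions in total. The shared family has $k$ free functions. We show that alignment is forced precisely when the first number exceeds the second.

Our contributions, all for smooth models, are the following. (1) For generic priors, we compute the least number of statistics with which a componentwise fit can split the labels into prescribed, mutually misaligned groups. (2) For generic priors and $E\ge n+1$, we deduce a necessary and sufficient condition for identifying the balanced distribution, including for overparameterized learners. (3) In the same setting, we show that the simplest exact fits change from misaligning every pair of labels to aligning all of them at $m(E-1)=k$. (4) We give a Gaussian counterexample to Theorem 3.3 of Wang et al., with any number of environments, in which balancing with an exact fit has test error arbitrarily close to one.

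## 2 Preliminaries

**Problem Setting.** There are labels $y\in[m]$, with $m\ge2$, and training environments $e\in[E]$. The label frequencies $\pi^e_y>0$ are observed. A *model of order $k$* is a tuple $\theta=(f,Q,T,\lambda)$. Given $y$ and $e$, it generates

$$X=f_y(Z)+\epsilon,\qquad Z\sim p^e_y=\prod_{i=1}^n p^e_{y,i},\qquad p^e_{y,i}(z)\propto Q_i(z)\exp\langle\lambda^e_i(y),T_i(z)\rangle .$$

Here $Q_i:\mathbb R\to(0,\infty)$, $T_i:\mathbb R\to\mathbb R^k$ and $\lambda_i^e(y)\in\mathbb R^k$, and all the densities are normalizable. The true model has $n,k\ge1$. We write $\ell^e_{y,i}=\log p^e_{y,i}$. Primes mark fitted quantities, dots mark derivatives, and smooth means $C^\infty$.

**Assumption 2.1.** In every model, true or fitted, $Q$ and $T$ are smooth. The maps $f_y:\mathbb R^n\to\mathbb R^d$ are smooth embeddings with closed, pairwise disjoint images. The noise $\epsilon$ is independent of $(Y,Z)$ and has a known positive density whose characteristic function is nonzero almost everywhere.

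**Exact Fits.** A model $\theta'$, of any order $k'$, is an *exact fit* if it gives the true law of $X$ for every $(y,e)$. We impose no rank or genericity condition on a fit. Its order can always be raised by adding statistics with zero coefficients. All proofs are in Appendix A.

**Lemma 2.2.** A model $\theta'$ is an exact fit if and only if there are diffeomorphisms $h_y$ of $\mathbb R^n$ such that $f'_y=f_y\circ h_y$ and $(h_y)_\#p'^e_y=p^e_y$ for all $y,e$.

We call a fit *componentwise* if every $h_y$ is a permutation of coordinates followed by a diffeomorphism of each coordinate. We call it *aligned* if $h_1=\dots=h_m$.

**Balanced Distribution.** With exact matches to all $m-1$ other labels, the sampler of Wang et al. targets the following distribution.

**Definition 2.3.** The *balanced distribution* of environment $e$ is the law of $(f_Y(Z)+\epsilon,Y)$, where $Y$ is uniform and $Z$ is independent of $Y$ with density $\bar p^e=\sum_y\pi^e_yp^e_y$.

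The proof of Lemma 2.2 shows that an exact fit has the true balanced distribution in environment $e$ if and only if

$$(h_y)_\#\bar p'^e=\bar p^e\quad\text{for every }y.\tag{1}$$

An aligned fit satisfies (1). It also assigns the true propensity score to every noise-free input, since the common Jacobian cancels in Bayes' rule.

**Generic Priors.** Symmetries of the prior can prevent alignment with any number of environments (Section 4). We remove them by an arbitrarily small random perturbation. Put $u_{i0}=\log Q_i$ and $u_{ia}=T_{ia}$ for $a\in[k]$.

**Assumption 2.4.** The true model satisfies two conditions.

1. The $mE$ vectors $\lambda^e(y)\in\mathbb R^{nk}$ are fixed and in general position. That is, any $q+1$ of them, restricted to any $q$ coordinates, are affinely independent.
2. For fixed smooth base functions $u^0_{ia}$ that give normalizable densities, and a fixed $\delta>0$,
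$$u_{ia}(z)=u^0_{ia}(z)+\delta e^{-z^2}\sum_{l\ge0}\xi_{ial}\frac{z^l}{l!},$$
where the $\xi_{ial}$ are independent and uniform on $[-1,1]$.

The first condition holds for almost every $\lambda$. When $mE>nk$, it implies the rank condition of Wang et al. The perturbation is bounded by $2\delta$, so it preserves normalizability. No genericity is required of $f$ or $\pi$.

## 3 Latent Covariate Alignment

Throughout this section, Assumptions 2.1 and 2.4 hold, and "almost surely" refers to $\xi$.

### 3.1 The Cost of Misalignment

Take a componentwise exact fit and a fitted coordinate $j$. In class $y$, this coordinate controls one true coordinate $i_y$ through a diffeomorphism $g_y$. The meaning of the fitted value $t$ in that class is the pair

$$s_y(t)=(i_y,g_y(t)).$$

We say that a partition $\mathcal P$ of the labels *occurs* in the fit if, for some $j$ and all $t$ in some open interval, $s_y(t)=s_{\tilde y}(t)$ holds exactly when $y$ and $\tilde y$ share a block. Labels in one block then agree on the meaning of $t$, and labels in different blocks disagree.

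**Theorem 3.1.** Almost surely, a partition $\mathcal P$ occurs in some componentwise exact fit of order $k'$ if and only if

$$k'\ \ge\ c(\mathcal P):=\sum_{C\in\mathcal P}\min\{k,\ |C|E-1\}.$$

If $\mathcal P$ has at least two blocks, the fit can be chosen to have an incorrect balanced distribution in every training environment.

The summand is the dimension of the exponential family spanned by the block $C$. Thus misaligned blocks can share a base measure, but no choice of coordinates lets them save even one sufficient statistic.

For the partition into singletons, our construction makes $p'^1_y$ the same for all labels. This fit reports that $Y$ and $Z$ are already independent in environment 1. Balancing then leaves every class-conditional distribution of that environment unchanged.

### 3.2 Identifying the Balanced Distribution

To cover all exact fits, we need a supporting result that concerns one class at a time.

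**Lemma 3.2.** If $E\ge n+1$, then almost surely every exact fit, of any order, is componentwise.

Minimizing $c(\mathcal P)$ over partitions with at least two blocks now gives our main result.

**Theorem 3.3.** Let $E\ge n+1$ and $k'\ge k$, and put

$$\kappa=\min\{k,E-1\}+\min\{k,(m-1)(E-1)\}.$$

Almost surely, the following are equivalent:

1. Every exact fit of order $k'$ is aligned.
2. Every exact fit of order $k'$ has the true balanced distributions.
3. $k'<\kappa$.

For $k'=k$, these hold if and only if $m(E-1)>k$. In that case each exact fit satisfies $T\circ h=AT'+c$, where $h$ is the common map $h_y$, $A\in\mathbb R^{nk\times nk}$ is invertible and $c\in\mathbb R^{nk}$.

The last conclusion is the $\sim_A$-identifiability sought by Wang et al. For generic priors and $E\ge n+1$, it requires more than $k/(E-1)$ labels, where their count asks for more than $nk/E$. The improvement is a factor of $n(E-1)/E$, and no further improvement is possible.

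The theorem also limits how flexible the fitted prior may be. Since $\kappa\le2k$, doubling the number of statistics destroys identifiability for every $m$ and $E$. A learner who does not know $k$ might therefore choose the smallest order that fits.

**Corollary 3.4.** Let $E\ge n+1$. Almost surely, the least order of an exact fit is $\min\{k,m(E-1)\}$, and the fits of this order behave as follows.

- If $m(E-1)>k$, all are aligned.
- If $m(E-1)=k$, some are aligned and some are not.
- If $m(E-1)<k$, none is aligned, and the only partition that occurs in them is the partition into singletons.

Two further results explain the roles of labels and environments. First, the requirement on labels is entirely the price of learning the family.

**Proposition 3.5.** If $E\ge n+1$, then almost surely every exact fit with $(Q',T')=(Q,T)$ has $f'=f$.

Second, additional labels cannot remove the hypothesis $E\ge n+1$, even when the family is known.

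**Proposition 3.6.** Let $m\ge2$ and $k\ge1$ be arbitrary. If $E\le n-1$, then almost surely some exact fit with the true $(Q,T,\lambda)$ has an incorrect balanced distribution. If $E=n\ge2$, the same holds for suitable base functions and all sufficiently small $\delta$.

## 4 Examples

**A Gaussian counterexample.** Let $y\in\{-1,1\}$ be uniform, let $n=k=1$, and set

$$f_y(z)=(\mu y,z),\qquad p^e_y=\mathcal N(y\beta_e,1),\qquad\epsilon\sim\mathcal N(0,I_2),$$

with $\mu>0$ and any number of distinct $\beta_e>0$. Here $T(z)=z$, and every hypothesis of Theorem 3.3 of Wang et al. holds. The model

$$f'_y(t)=(\mu y,yt),\qquad p'^e_y=\mathcal N(\beta_e,1)$$

is an exact fit in the same family. If $z$ is a color, then $t=yz$ records whether the color agrees with the label. Their conclusion would require constants $A,c$ with $z=Ayz+c$ for all $z$ and both labels, which is impossible.

**The effect on classification.** In this example, the true balanced classifier is $\operatorname{sign}(x_1)$. Its error is $\Phi(-\mu)$ in every environment, where $\Phi$ is the standard normal distribution function. Balancing environment $e$ with the second model gives the classifier $\operatorname{sign}(2\mu x_1+\beta_ex_2)$. In the reversed environment $Z\mid y\sim\mathcal N(-y\beta_e,1)$, its error is

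$$\Phi\left(\frac{\beta_e^2-2\mu^2}{\sqrt{4\mu^2+2\beta_e^2}}\right).$$

With $\beta_e=\mu^2\to\infty$, the first error tends to zero and the second tends to one.

**Crossing the threshold.** For a generic prior with $n=4$, $E=5$ and $k=12$, our results give the following least orders.

| Labels | Aligned exact fit | Misaligned exact fit | Identified at order 12? |
|---|---|---|---|
| $m=2$ | 9 | 8 | No |
| $m=3$ | 12 | 12 | No |
| $m\ge4$ | 12 | 16 | Yes |

Four labels are necessary and sufficient, whereas the count $mE>nk$ asks for ten. At order 16, no number of labels is enough.

## 5 Related Work

Nonlinear ICA is not identifiable without further structure, because of quantile transformations and measure-preserving maps (Hyvärinen and Pajunen, 1999; see also Buchholz et al., 2022). Our constructions use both devices. Auxiliary variables restore identifiability under rank conditions involving $2n+1$ distributions (Hyvärinen et al., 2019) or $nk+1$ distributions (Khemakhem et al., 2020). Lemma 2.2 is the deconvolution step of the latter paper. These theorems concern a single decoder. In our setting they apply within a class, as does Lemma 3.2, and leave the alignment between classes open.

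The closest model is that of Wu and Fukumizu (2022). With Gaussian priors, they identify treatment-dependent decoders up to treatment-dependent affine maps. To identify treatment effects, they then impose a shared prior or a condition under which these maps coincide. Sturma et al. (2023) align unpaired linear models by matching asymmetric source distributions that are shared across domains. Shrestha and Fu (2024) identify nonlinear translations by matching several pairs of corresponding conditional distributions. In our problem, no two classes have the same latent distribution. They share only an unknown exponential family, and we know of no earlier threshold for alignment from that information.

Our counting lemma is a probability-one form of the multijet transversality argument behind the strongly transcendental functions of Le Gal (2010). The principle that the derivatives of a generic function satisfy few algebraic relations comes from that work. We use it to compute the exact cost in Theorem 3.1.

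## 6 Conclusion

Matching across classes requires a common latent coordinate system. For generic smooth priors and at least $n+1$ environments, a shared family of the correct order supplies one exactly when $m(E-1)>k$. Additional labels thus allow a richer family to be learned, but they do not make up for too few environments. A fitted family of twice the true order always admits an exact fit that balances incorrectly.

## References

- S. Buchholz, M. Besserve and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS, 2022.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3), 1999.
- A. Hyvärinen, H. Sasaki and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- I. Khemakhem, D. P. Kingma, R. P. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS, 2020.
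- O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Annales de la Faculté des Sciences de Toulouse*, 19, 2010.
- M. Makar, B. Packer, D. Moldovan, D. Blalock, Y. Halpern and A. D'Amour. Causally motivated shortcut removal using auxiliary labels. AISTATS, 2022.
- A. Puli, L. H. Zhang, E. K. Oermann and R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. ICLR, 2022.
- S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. ICLR, 2024.
- N. Sturma, C. Squires, M. Drton and C. Uhler. Unpaired multi-domain causal representation learning. NeurIPS, 2023.
- X. Wang, M. Saxon, J. Li, H. Zhang, K. Zhang and W. Y. Wang. Causal balancing for domain generalization. ICLR, 2023. arXiv:2206.05263.
- P. Wu and K. Fukumizu. $\beta$-Intact-VAE: Identifying and estimating causal effects under limited overlap. ICLR, 2022.

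## A Proofs

### A.1 Exact Fits and Generic Priors

#### A.1.1 Proof for Lemma 2.2

Suppose two probability measures have the same convolution with the noise. Their characteristic functions then agree almost everywhere, and hence everywhere by continuity. So the measures are equal.

An exact fit therefore satisfies $(f'_y)_\#p'^e_y=(f_y)_\#p^e_y$. The latent densities are positive and the images are closed, so the supports of these measures are the images of $f'_y$ and $f_y$. The images thus coincide, and $h_y=f_y^{-1}\circ f'_y$ is the required diffeomorphism. The converse is immediate. Applying the same deconvolution to the balanced class-conditional laws gives (1). ∎

#### A.1.2 A Counting Lemma

A *site* is a pair $(i,z)\in[n]\times\mathbb R$. The *$r$-derivatives* of a function at a point are its derivatives of orders $1,\dots,r$ there. The $r$-derivatives of the prior at the site $(i,z)$ are those of $u_{i0},\dots,u_{ik}$ at $z$.

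**Lemma A.1.** Under Assumption 2.4:

(a) At any fixed finite set of sites, the values and $r$-derivatives of the prior have a joint Lebesgue density.

(b) Almost surely, the following holds simultaneously for all finite sets $S$ of sites and all $N$. Suppose that, for every $r$, the $r$-derivatives of the prior at $S$ lie in a field generated over $\mathbb Q$ by at most $Nr+O(1)$ real numbers. Then $N\ge(k+1)|S|$.

(c) Almost surely, no function $\langle v,T_i\rangle$ with $v\ne0$ is constant on an open interval.

*Proof.* **Step I.** Fix $r$ and indices $i_1,\dots,i_s$. Let $\Omega\subset\mathbb R^s$ be the open set of vectors $\mathbf z$ for which the sites $(i_1,z_1),\dots,(i_s,z_s)$ are distinct. Collect the values and $r$-derivatives of the prior at these sites in $J(\mathbf z)\in\mathbb R^M$, where $M=s(k+1)(r+1)$.

Let $s_i$ be the number of sites with index $i$, and let $\eta\in\mathbb R^M$ consist of the $\xi_{ial}$ with $l<s_i(r+1)$. Conditionally on the other coefficients,

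$$J(\mathbf z)=H(\mathbf z)\eta+b(\mathbf z),$$

with $H$ and $b$ smooth. A vector in the kernel of $H(\mathbf z)$ gives, for each $(i,a)$, a polynomial of degree less than $s_i(r+1)$ with $s_i$ zeros of multiplicity at least $r+1$. These polynomials vanish, so $H(\mathbf z)$ is invertible. This proves (a).

**Step II.** Let $W\subset\mathbb R^M$ be a fixed submanifold of dimension less than $M-s$. If $J(\mathbf z)\in W$ for some $\mathbf z\in\Omega$, then $\eta$ lies in the image of

$$\Omega\times W\to\mathbb R^M,\qquad(\mathbf z,w)\mapsto H(\mathbf z)^{-1}(w-b(\mathbf z)).$$

This map is smooth and its domain has dimension less than $M$, so its image is null. The event is measurable, being the projection of a $\sigma$-compact set of pairs $(\mathbf z,\xi)$. By Fubini's theorem it has probability zero.

**Step III.** Suppose the coordinates of $w\in\mathbb R^M$ generate a field of transcendence degree $q$ over $\mathbb Q$. Choose $q$ of them as a transcendence basis. Each other coordinate $w_a$ is a simple root of its minimal polynomial over the field generated by this basis. Clearing denominators gives a rational polynomial $P_a$, in the basis variables and the $a$-th variable, with $P_a(w)=0$ and $\partial_aP_a(w)\ne0$. By the implicit function theorem, the set

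$$\{x:P_a(x)=0,\ \partial_aP_a(x)\ne0\text{ for every non-basis index }a\}$$

is a $q$-dimensional submanifold containing $w$.

There are countably many such submanifolds, and countably many choices of $r,s,i_1,\dots,i_s$. By Step II, almost surely every $J(\mathbf z)$ has transcendence degree at least $M-s$.

Under the hypothesis of (b), adjoin the $s(k+1)$ values of the prior to the given field. We obtain $s(k+1)(r+1)-s\le Nr+O(1)$, and letting $r\to\infty$ proves (b).

Finally, a relation as in (c) expresses the derivatives of one statistic through $v$ and the derivatives of the others. This contradicts (b) with one site and $N=k$. ∎

We will repeatedly use the following consequence of the chain rule. The $r$-derivatives of a composition or a local inverse are rational functions, with rational coefficients, of the $r$-derivatives of the maps involved. The same holds for partial derivatives in several variables.

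### A.2 The Cost of Misalignment

#### A.2.1 Proof for Theorem 3.1

Choose a representative $y_C$ of each block $C$, and put

$$V_{C,i}=\operatorname{span}\{\lambda^e_i(y)-\lambda^1_i(y_C):y\in C,\ e\in[E]\}.$$

By general position, $V_{C,i}$ has dimension $d_C=\min\{k,|C|E-1\}$. Steps I and II prove necessity, and Steps III and IV give the construction.

**Step I.** We first remove the fitted base measure. Suppose $\mathcal P$ occurs in coordinate $j$ on an open interval containing $t_0$. Write $(i_C,g_C(t))$ for the common value of $s_y(t)$ on $C$. Taking marginals in Lemma 2.2 gives, on this interval,

$$p'^e_{y,j}(t)=p^e_{y,i_C}(g_C(t))\,|\dot g_C(t)|\qquad(y\in C).$$

Change variable to $\tau=\int_{t_0}^tQ'_j$. Let $U(\tau)=T'_j(t)$ and $\gamma_C(\tau)=g_C(t)$. Near $\tau=0$,

$$\langle\lambda'^e_j(y),U(\tau)\rangle=\ell^e_{y,i_C}(\gamma_C(\tau))+\log|\dot\gamma_C(\tau)|+\text{const}\qquad(y\in C).\tag{2}$$

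Put $z_C=\gamma_C(0)$ and $\ell_C=\ell^1_{y_C,i_C}$. The sites $(i_C,z_C)$ are distinct, and $\dot\gamma_C(0)\ne0$.

**Step II.** We now count derivatives. Choose a set $B_C\subset[k]$ of $k-d_C$ indices whose standard basis vectors, together with $V_{C,i_C}$, span $\mathbb R^k$. Let $K_r$ be the field generated by:

- the entries of $\lambda$ and $\lambda'$, and the numbers $\dot\gamma_C(0)$;
- the $r$-derivatives at $0$ of the $k'$ components of $U$;
- for each $C$, the $r$-derivatives at $z_C$ of $\ell_C$ and of $T_{i_Ca}$ for $a\in B_C$.

There are $Nr+O(1)$ generators, where $N=k'+\sum_C(k+1-d_C)$.

Differentiating (2) for $(y,e)=(y_C,1)$ gives

$$\ddot\gamma_C=\dot\gamma_C\,\langle\lambda'^1_j(y_C),\dot U\rangle-\dot\gamma_C^{\,2}\,(\dot\ell_C\circ\gamma_C).$$

By repeated differentiation and induction, the $r$-derivatives of $\gamma_C$ at $0$ lie in $K_r$. Hence so do those of $\gamma_C^{-1}$ at $z_C$.

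Next subtract (2) for $(y_C,1)$ from (2) for $(y,e)$, with $y\in C$. The Jacobian and the base measure cancel, leaving

$$\langle\lambda^e_{i_C}(y)-\lambda^1_{i_C}(y_C),T_{i_C}\rangle=\langle\lambda'^e_j(y)-\lambda'^1_j(y_C),U\circ\gamma_C^{-1}\rangle+\text{const}.\tag{3}$$

The $r$-derivatives of the left side at $z_C$ therefore lie in $K_r$. The coefficient vectors on the left span $V_{C,i_C}$ and have entries in $K_r$. Solving a linear system over $K_r$, with the help of the statistics indexed by $B_C$, shows that $K_r$ contains the $r$-derivatives of every component of $T_{i_C}$ at $z_C$. It also contains those of

$$\log Q_{i_C}=\ell_C-\langle\lambda^1_{i_C}(y_C),T_{i_C}\rangle+\text{const}.$$

Lemma A.1(b) gives $N\ge(k+1)|\mathcal P|$, which is $k'\ge\sum_Cd_C$.

**Step III.** For the converse, let $\varphi$ be the standard normal density. Let $g_{C,i}$ be the increasing map that pushes $\varphi$ to $p^1_{y_C,i}$. Both densities are positive and smooth, so $g_{C,i}$ is a diffeomorphism of $\mathbb R$. For $y\in C$, define

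$$h_y(t)=(g_{C,1}(t_1),\dots,g_{C,n}(t_n)),\qquad f'_y=f_y\circ h_y.$$

The pullback of $p^e_y$ under $h_y$ is a product density with factors

$$p'^e_{y,i}(t)=\varphi(t)\,\frac{p^e_{y,i}(g_{C,i}(t))}{p^1_{y_C,i}(g_{C,i}(t))}\ \propto\ \varphi(t)\exp\langle\lambda^e_i(y)-\lambda^1_i(y_C),T_i(g_{C,i}(t))\rangle.$$

Take $Q'_i=\varphi$. Let $T'_i$ list the functions $\langle v,T_i\circ g_{C,i}\rangle$, where $C$ ranges over the blocks and $v$ over a basis of $V_{C,i}$. This family has order $c(\mathcal P)$ and contains all the displayed factors. By Lemma 2.2 we have an exact fit, and we can pad it to any larger order.

**Step IV.** Let $C$ and $D$ be different blocks. If $g_{C,1}=g_{D,1}$ on an open interval, then $p^1_{y_C,1}=p^1_{y_D,1}$ on its image. Since $\lambda^1_1(y_C)\ne\lambda^1_1(y_D)$, this contradicts Lemma A.1(c). The coincidence sets of these maps are thus closed and nowhere dense. Some open interval avoids all of them, so $\mathcal P$ occurs.

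Finally, suppose that there are two blocks $C\ne D$ and that (1) holds for some $e$. Then $g_{C,1}$ and $g_{D,1}$ both push the first marginal of $\bar p'^e$ to that of $\bar p^e$. An increasing map between two positive densities is unique, so $g_{C,1}=g_{D,1}$, a contradiction. ∎

Any positive smooth density can replace $\varphi$ in coordinate $i$. When the true $Q_i$ are integrable, the construction therefore works even if the fit must use the true base measure.

### A.3 Identifying the Balanced Distribution

#### A.3.1 Proof for Lemma 3.2

There is nothing to prove for $n=1$. Let $n\ge2$, fix $y$, and write $h=h_y$.

**Step I.** Let $F=(\log(p^e_y/p^1_y))_{e=2}^{n+1}$, and define $F'$ in the same way for the fit. The Jacobian cancels in density ratios, so $F'=F\circ h$.

The entries of $DF(z)$ are $\langle\lambda^e_i(y)-\lambda^1_i(y),\dot T_i(z_i)\rangle$. Its determinant is a polynomial in the vectors $\dot T_i(z_i)$. By general position, this polynomial is nonzero when each vector equals $(1,0,\dots,0)$. By Lemma A.1(a), almost surely $DF$ is invertible at every rational point. Hence, for any exact fit, $DF(h(t))$ and $DF'(t)$ are invertible for all $t$ in a dense open set $O$.

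**Step II.** Suppose that some row of $Dh$ has two nonzero entries at some point. Let $\psi$ be the corresponding component of $h$. After renumbering the fitted coordinates, both $\partial_1\psi$ and $\partial_2\psi$ are nonzero on an open box in $O$.

Fix an integer $L$. Choose $L$ points of the box that differ only in $t_1$. The values of $\psi$ at these points are distinct. Now replace their common second coordinate by $L$ distinct values close to it. If these values are close enough, continuity and strict monotonicity show that $\psi$ takes $L^2$ distinct values on the resulting grid $\Gamma$.

The set of sites $S=\{(i,h(t)_i):t\in\Gamma,\ i\in[n]\}$ thus has $|S|\ge L^2$. In contrast, there are only $2L+n-2$ distinct pairs $(j,t_j)$ with $t\in\Gamma$.

**Step III.** Let $K_r$ be generated by:

- the entries of $\lambda$;
- the $(r+1)$-derivatives of the $k$ true statistics at each site of $S$;
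- the $(r+1)$-derivatives of $\ell'^e_{y,j}$ at $t_j$, for $e\le n+1$, $j\in[n]$ and $t\in\Gamma$.

For $t\in\Gamma$, this field contains the $(r+1)$-derivatives of $F$ at $h(t)$ and of $F'$ at $t$. Locally $h^{-1}=(F')^{-1}\circ F$, so it contains those of $h^{-1}$ at $h(t)$. Now differentiate

$$\sum_i\ell^1_{y,i}(z_i)=\sum_j\ell'^1_{y,j}(h^{-1}(z)_j)+\log|\det Dh^{-1}(z)|$$

between one and $r$ times in $z_i$, at $z=h(t)$. The result on the right lies in $K_r$. Thus $K_r$ contains the $r$-derivatives of $\ell^1_{y,i}$, and hence of $\log Q_i$, at every site of $S$. Lemma A.1(b) yields

$$k|S|+(n+1)(2L+n-2)\ge(k+1)|S|.$$

It follows that $L^2\le(n+1)(2L+n-2)$, which fails for large $L$.

Each row of $Dh$ therefore has at most one nonzero entry at every point. Since $Dh$ is invertible, it has exactly one in each row and column. Their positions are locally constant by continuity, and hence constant on $\mathbb R^n$. So $h$ is componentwise. ∎

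#### A.3.2 Proof for Theorem 3.3

**Step I.** We show that $\kappa$ is the least cost of a partition with at least two blocks. The function $\phi(s)=\min\{k,s(E-1)\}$ is concave with $\phi(0)=0$, so it is subadditive. Also $\phi(s)\le\min\{k,sE-1\}$ for $s\ge1$. If $\mathcal P$ has a block of size $s\in[1,m-1]$, then

$$c(\mathcal P)\ge\phi(s)+\phi(m-s)\ge\phi(1)+\phi(m-1)=\kappa.$$

If $(m-1)(E-1)\ge k$, the partition $\{\{1\},\{2,\dots,m\}\}$ costs $\kappa$. Otherwise the partition into singletons costs $m(E-1)=\kappa$.

**Step II.** By Lemma 3.2, every exact fit is componentwise. Suppose one is not aligned. For some coordinate $j$, the maps $s_y$ are then not all equal. Choose $t_0$ that maximizes the number of distinct values among the $s_y(t_0)$. Distinct values stay distinct near $t_0$, and by maximality equal values stay equal. So a partition with at least two blocks occurs, and Theorem 3.1 gives $k'\ge\kappa$.

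Thus statement 3 implies statement 1. Statement 1 implies statement 2 by equation (1). If $k'\ge\kappa$, Theorem 3.1 supplies a fit with incorrect balanced distributions, so statement 2 implies statement 3.

**Step III.** Let $k'=k$. If $(m-1)(E-1)\ge k$, then both $\kappa>k$ and $m(E-1)>k$ hold, because $E\ge2$. Otherwise $\kappa=m(E-1)$. The two conditions are therefore equivalent.

When they hold, every fit is aligned and componentwise. Suppose its coordinate $j$ controls the true coordinate $i$ through $g$. The differences of the vectors $\lambda^e_i(y)$ span $\mathbb R^k$. Equation (3), for the single block $[m]$ and around every point, shows that $\langle v,T_i\circ g\rangle$ is an affine function of $T'_j$ on $\mathbb R$ for each such difference $v$. Hence $T_i\circ g=A_jT'_j+c_j$. A nonzero vector in the left kernel of $A_j$ would contradict Lemma A.1(c), so $A_j$ is invertible. Assembling these blocks gives $A$ and $c$. ∎

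#### A.3.3 Proof for Corollary 3.4

The partition with one block costs $\min\{k,mE-1\}$, and the least cost of any other partition is $\kappa$.

If $m(E-1)>k$, these two costs are $k$ and $\kappa>k$. If $m(E-1)=k$, both are $k$. The claims in these cases follow from Theorems 3.1 and 3.3, since the true model is an aligned fit of order $k$.

If $m(E-1)<k$, a block of size $s$ costs at least $s(E-1)$, with equality only for $s=1$. The partition into singletons is then the unique minimizer, with cost $m(E-1)$. Theorem 3.1 and Lemma 3.2 complete the proof. ∎

#### A.3.4 Proof for Proposition 3.5

The fit is componentwise by Lemma 3.2. Suppose some $h_y$ is not the identity. Then a fitted coordinate $j$ controls a true coordinate $i$ through a map $g$, with $(i,g(t_0))\ne(j,t_0)$ for some $t_0$. For every $e$,

$$\log Q_j+\langle\lambda'^e_j(y),T_j\rangle=\ell^e_{y,i}\circ g+\log|\dot g|+\text{const}.\tag{4}$$

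Let $v=\lambda^2_i(y)-\lambda^1_i(y)$. Its first entry is nonzero by general position. Generate $K_r$ by $\lambda$, $\lambda'$, $\dot g(t_0)$, the $r$-derivatives of the prior at $(j,t_0)$, and the $r$-derivatives of $\ell^1_{y,i},T_{i2},\dots,T_{ik}$ at $g(t_0)$. There are $(2k+1)r+O(1)$ generators.

As in Step II of Section A.2.1, equation (4) for $e=1$ places the $r$-derivatives of $g$ at $t_0$ in $K_r$. Subtracting it from the equation for $e=2$ places those of $\langle v,T_i\rangle$ at $g(t_0)$ in $K_r$. The $r$-derivatives of $T_{i1}$ and $\log Q_i$ follow. Lemma A.1(b), applied to the two sites, gives $2k+1\ge2(k+1)$, a contradiction. ∎

#### A.3.5 Proof for Proposition 3.6

We construct a flow that preserves every $p^e_1$ but changes $\bar p^1$. Put $F=(\log(p^e_1/p^1_1))_{e=2}^E$ and

$$R=\frac{\bar p^1}{p^1_1}=\pi^1_1+\sum_{y=2}^mc_y\exp\langle\nu_y,T\rangle,$$

where $c_y>0$ and the vectors $\nu_y=\lambda^1(y)-\lambda^1(1)$ are distinct.

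**Step I.** We show that $D(F,R)$ almost surely has rank $E$ on a dense set. Its minor on the first $E$ columns has the form

$$\sum_{y=2}^mc_y\Psi_y(T(z),\dot T(z)),\qquad\Psi_y(a,b)=e^{\langle\nu_y,a\rangle}\Delta_y(b).$$

Each $\Delta_y$ is a polynomial determined by $\lambda$. By general position, it is nonzero when every $b_i$ equals $(1,0,\dots,0)$. The functions $\Psi_y$ are therefore linearly independent. Consequently $\det[\Psi_y(a^\alpha,b^\alpha)]_{y,\alpha=2}^m$ is a nonzero real analytic function, and its zero set is null.

In each rational open box, fix $m-1$ points that differ from one another in every coordinate. By Lemma A.1(a), the determinant evaluated at these points is almost surely nonzero. The minor is then nonzero at one of them, whatever the positive numbers $c_y$ are.

**Step II.** We find a smooth map $G:\mathbb R^n\to\mathbb R^{n-1}$ whose components include those of $F$, a bounded open set $B$, and a point $z^*\in B$ such that

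$$G(z^*)\notin G(\partial B),\qquad\det D(G,R)(z^*)\ne0.\tag{5}$$

Suppose $E\le n-1$. Choose $z^*$ as in Step I, and complete the gradients of $(F,R)$ at $z^*$ to a basis by vectors $w_1,\dots,w_{n-E}$. Append to $F$ the functions $\langle w_l,z\rangle$ for $l<n-E$, and the function $\|z-z^*+w_{n-E}\|^2$. Then (5) holds for a large ball $B$ centered at $z^*-w_{n-E}$.

Suppose $E=n\ge2$. Take $G=F$ and $B=(-1,1)^n$. The $(n-1)\times n$ matrix $[\lambda^e_{i1}(1)-\lambda^1_{i1}(1)]_{e,i}$ has nonzero maximal minors. Its kernel is thus spanned by a vector $w$ with no zero entry. Choose Gaussian base measures and bounded smooth base statistics that satisfy, on $[-1,1]$,

$$T_{11}(z)=w_1z^2,\qquad T_{21}(z)=-w_2z^2,\qquad T_{i1}(z)=w_iz\quad(i\ge3),$$

with all other base statistics zero. For this base family, a point $z\in\bar B$ satisfies $F(z)=F(0)$ only if $z_1^2=-z_2^2=z_3=\dots=z_n$, which forces $z=0$. So $\|F-F(0)\|$ is bounded away from zero on $\partial B$. This persists for every $\xi$ when $\delta$ is small. Step I now gives a point $z^*$ near $0$ that satisfies (5).

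**Step III.** Define the vector field $J$ by letting $\langle J(z),w\rangle$ be the determinant of $DG(z)$ with the row $w$ appended. Then $DG\,J=0$. Also $\operatorname{div}J=0$, because the mixed second derivatives cancel.

Choose a smooth function $\chi$ that equals one at $G(z^*)$ and vanishes near $G(\partial B)$. The field

$$v=\mathbf 1_B\,\chi(G)\,J/p^1_1$$

is smooth and compactly supported. Each ratio $p^e_1/p^1_1$ is a function of $G$, so $\operatorname{div}(p^e_1v)=0$ for every $e$. On the other hand,

$$\operatorname{div}(\bar p^1v)(z^*)=\langle J,\nabla R\rangle(z^*)=\det D(G,R)(z^*)\ne0.$$

Some map $h_1$ in the flow of $v$ therefore preserves every $p^e_1$ but does not preserve $\bar p^1$. Replace $f_1$ by $f_1\circ h_1$ and keep the rest of the model. The result is an exact fit that violates (1) in environment 1. ∎

## B Discussions and Limitations

Our results concern exact population fits and give no sample complexity. In particular, a very small perturbation of a Gaussian family may be identifiable yet hard to estimate. The positive results require smooth fitted models and a generic true prior. At $E=n$, we prove failure for suitable base families, and we do not claim it for all of them.

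The lower bounds concern recovery of the balanced distribution in the model of Section 2. They do not rule out robust classification by other methods. Restrictions that link the decoders across labels could also remove some of the misaligned fits. One such restriction would be to impose the disentanglement assumption that Wang et al. use for their minimax theorem, which is not a hypothesis of their identifiability theorem.
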